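# Two Thresholds for Invariant Sophistication

Claude

*Autonomous unpublished manuscript*

## Abstract

Sophistication measures the structure in a string by the size of the model in a near-optimal two-part code. Bloem, de Rooij and Adriaans showed that many definitions of it are unsound, and suggested that no objective definition exists. We study all rules for choosing the model, computable or not, whose value changes by a bounded amount under each computable permutation of the data. Our models are finite sets, computable distributions and other decidable prefix codes. The answer depends on the *slack* $s(n)$, the worst-case excess of the two-part code over the prefix complexity on strings of up to $n$ bits. Every invariant rule counts all but $O(2^{s(n)})$ bits of a typical random string as structure. With slack $\log n+O(1)$, however, there is an invariant rule that counts only $O(\log n)$. We characterize the invariant measures with logarithmic slack, up to logarithmic terms, by the bits of Chaitin's $\Omega$ that can be computed from the data. If a permutation may change the value by $O(L(n))$, for a sufficiently regular $L=o(n)$, then the slack needed to treat most strings as noise is $\log(n/L(n))\pm O(1)$. The slack needed to treat all incompressible strings as noise is $\Theta(n/L(n))$.

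## 1 Introduction

A long record of coin tosses has nearly maximal Kolmogorov complexity, yet it can be explained in one sentence. *Sophistication* is meant to measure the size of the explanation. We describe a string $x$ by a two-part code: a model, followed by a codeword for $x$ under that model. The codes whose length exceeds the complexity $K(x)$ by at most some *slack* are the *candidates*. One candidate is selected, and the size of its model is the sophistication $S(x)$. The other $K(x)-S(x)$ bits are regarded as noise. The idea goes back to Kolmogorov, and the name to Koppel [11].

Bloem, de Rooij and Adriaans [6] asked whether this can be made as objective as Kolmogorov complexity itself. In short, they required the following:

1. $S(x)$ is the length of an effective description of the structure in $x$.
2. A change of programming language has a strictly limited effect on $S$.
3. $S$ is unbounded.
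4. $K-S$ is unbounded.

They showed that many published definitions fail, by finding languages in which the selected model holds all the information (*overfitting*) or almost none of it (*underfitting*). It is also known that a small change in the slack can change the size of the smallest candidate model by an amount linear in $|x|$ [18, 1]. These results concern particular rules for selecting a candidate, and they leave room for a better rule. Bloem et al. expressed the belief that there is none, and gave two informal arguments for it.

In this paper we treat all selection rules at once. Section 3 shows that requirement 2, for any definition that does not depend on how the data is spelled, implies invariance under computable permutations of the data. We take that as the meaning of *invariant*. A rule must select a candidate for every string, but it need not be computable, and it need not select the smallest model. Unless we say otherwise, the results in this introduction are for decidable prefix codes, which include finite sets and computable distributions.

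Section 4 shows that the belief is correct below a sharp threshold. With slack $s(n)$, an invariant rule finds only $O(2^{s(n)})$ bits of noise in $n$ typical coin tosses. With constant slack it equals $K(x)+O(1)$ on all strings of bounded computational depth. The proof places an expander on the $n$-bit strings. An invariant function is concentrated on this graph, and we show that its exceptional strings lie in a small *enumerable* set. We then construct a string outside that set which has no simple model. This one string forces the value on almost all the others.

At slack $\log n+O(1)$ the obstruction disappears, and we exhibit a sophistication that meets all four requirements and is logarithmic on typical coin tosses. We also determine, up to logarithmic terms, all invariant sophistications with logarithmic slack. Each of them must count as structure any initial segment of the halting probability $\Omega$ that is easily computed from the data. Some incompressible strings contain such segments, and this produces a second threshold, exponentially higher than the first. We locate both thresholds for weaker readings of requirement 2 as well, in which the permitted change grows with $n$.

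In Section 5 we return to the two informal arguments of [6].

## 2 Notation

Let $\mathbb B=\{0,1\}^*$ and $\mathbb B_n=\{0,1\}^n$. We identify strings with natural numbers in the usual order, take logarithms to base 2, and assume $n\ge2$. Constants in $O(\cdot)$ may depend on fixed objects, such as a selection rule or a permutation, but not on the data or its length.

Let $U$ be a universal prefix machine and $K$ the prefix complexity. The first shortest program for $x$ to halt is $x^*$; it carries the same information as $(x,K(x))$. We use the following standard facts [14].

- *Coding theorem.* If $q\ge0$ is lower semicomputable and $\sum_z q(z)<\infty$, then $q(z)=O(2^{-K(z)})$.
- *Symmetry of information.* $K(x,y)=K(x)+K(y\mid x^*)+O(1)$.
- Put $\kappa_n=n+K(n)$. Every $x\in\mathbb B_n$ has $K(x)\le\kappa_n+c_0$, for a constant $c_0\in\mathbb N$. The *deficiency* of $x$ is $\delta(x)=\max\{0,\kappa_n-K(x)\}$. Only a fraction $O(2^{-j})$ of $\mathbb B_n$ has $\delta(x)\ge j$. We call strings of bounded deficiency *incompressible*.
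- Let $\Omega_a$ be the first $a$ bits of the halting probability $\Omega$ of $U$. From $\Omega_a$ we can decide which programs of length at most $a$ halt, and $K(\Omega_a)\ge a-O(1)$.

A *model* is a halting program $p$ for $U$. We read its output as the index of a partial computable function $f_p$, where $f_p(x,j)=1$ means that the model offers $x$ a codeword of length $j$. Let $\ell_p(x)$ be the least such $j$, or $\infty$ if there is none. The model is

- *prefix* if the sum of $2^{-j}$ over all $(x,j)$ with $f_p(x,j)=1$ is at most 1;
- *plain* if, for each $j$, at most $2^j$ strings have a codeword of length $j$;
- *total* if $f_p$ is total.

Finite sets and computable semimeasures give total prefix models. Partial computable prefix functions, including universal ones, give prefix models. Total computable functions give total plain models. In each case the conversion changes both parts of the code by $O(1)$.

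Until Section 4.5 all models are prefix. We enforce this for every $p$ by enumerating the graph of $f_p$ and stopping just before the first violation. Models that already satisfy the condition are unaffected.

**Definition 1 (Sophistication).** A *sophistication* is a function $S(x)=|p_x|$, where $x\mapsto p_x$ is any assignment of models to strings. It has *slack* $s$, for a nondecreasing $s:\mathbb N\to\mathbb N$, if
$$|p_x|+\ell_{p_x}(x)\le K(x)+s(|x|)\quad\text{for all }x.$$
A *set sophistication* with slack $s$ is a function $S(x)=K(A_x)$, where $A_x\ni x$ is a finite set with $K(A_x)+\log|A_x|\le K(x)+s(|x|)$.

Up to additive constants, a set sophistication is a sophistication with total prefix models. All our constructions use finite sets.

## 3 Recoding the data

In [6], a programming language is an acceptable numbering $\psi$ of the partial computable functions, and a definition of sophistication assigns a function $S^\psi$ to each $\psi$. Without a further condition, requirement 2 is empty, since a definition could ignore $\psi$ and always use one favourite language.

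Let $\pi$ be a computable permutation of $\mathbb B$, and let $\pi\psi$ be the acceptable numbering $i\mapsto\pi\circ\psi_i$. It differs from $\psi$ only in how outputs are spelled: the descriptions of $\pi x$ in $\pi\psi$ are exactly the descriptions of $x$ in $\psi$. Call a definition *natural* if
$$S^{\pi\psi}(\pi x)=S^\psi(x)$$
whenever $\pi$ fixes every index $i$ for which $\psi_i$ is not the empty function. Definitions 1 and 2 of [6] satisfy this identity. Passing to $\pi\psi$ preserves the model classes and the codewords, and, because $\pi$ fixes the indices, also the complexities of the models.

Requirement 2 does not say how strict the limits should be, so we allow a range of them. A *tolerance* is a computable nondecreasing function $L:\mathbb N\to[1,\infty)$ such that $L(n)/n$ is nonincreasing. Examples are $1$, $\log(n+2)$ and $\sqrt{n+1}$. Note that $L(O(n))=O(L(n))$ and $L(n+1)-L(n)\le L(n)/n$.

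**Definition 2 (Invariance).** A function $F:\mathbb B\to\mathbb R$ is *$L$-invariant* if, for every computable permutation $\pi$,
$$|F(\pi x)-F(x)|=O\big(L(|x|)+L(|\pi x|)\big).$$
The constant may depend on $\pi$. For $L=1$ we say *invariant*.

Levin [12, Section 1.3] studied a stronger notion, invariance under partial computable bijections, and also used it by composing a few fixed maps. The behaviour of the structure function under recoding is discussed in [18].

**Lemma 1.** Suppose a definition is natural, and $|S^\psi(x)-S^\xi(x)|=O(L(|x|))$ for each pair of acceptable numberings $\psi,\xi$. Then $S^\phi$ is $L$-invariant for every acceptable $\phi$.

*Proof.* First let $\pi$ fix an infinite decidable set $I$ pointwise. Let $\psi$ list the functions of $\phi$ at the indices in $I$, and the empty function elsewhere. Then $S^{\pi\psi}(\pi x)=S^\psi(x)$. Comparing both sides with $S^\phi$ gives the required bound.

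For general $\pi$, compute an increasing sequence $z_1,z_2,\dots$ such that the sets $\{z_j,\pi^{-1}z_j\}$ are disjoint. Let $I_0$ and $I_1$ consist of its even and odd terms, and put $X_b=\mathbb B\setminus(I_b\cup\pi^{-1}I_b)$. Then $X_0\cup X_1=\mathbb B$. Both $X_b$ and $\pi X_b$ are decidable and avoid $I_b$. So the restriction of $\pi$ to $X_b$ extends to a computable permutation that fixes every second element of $I_b$. Apply the first case to these two permutations. $\square$

We need two consequences of invariance. For a fixed bit $b$, exchanging $x$ with $xb$ for all $x$ of even length is a computable permutation, and likewise for odd lengths. Hence an $L$-invariant $F$ satisfies
$$|F(xb)-F(x)|=O(L(|x|)).\tag{1}$$

Next, read $x\in\mathbb B_n$ as a pair $(u,v)$ of residues modulo $2^{\lfloor n/2\rfloor}$, followed by a spare bit if $n$ is odd. Consider the permutations that send $(u,v)$ to
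$$(u+2v,\,v),\quad(u+2v+1,\,v),\quad(u,\,v+2u),\quad(u,\,v+2u+1),$$
and the permutation that flips the spare bit. Let $G_n$ be the undirected graph joining each $x\in\mathbb B_n$ to these images. An $L$-invariant function changes by $O(L(n))$ along each edge. Write $\partial X$ for the set of vertices outside $X$ with a neighbour in $X$.

**Lemma 2 (Expansion).** If $X\subseteq\mathbb B_n$ and $|X|\le2^{n-1}$, then $|\partial X|\ge|X|/20$. Consequently, for $D\in\mathbb N$, if at most $2^{n-1}$ vertices lie within distance $20D$ of a set $Y$, then $|Y|\le2^{n-1-D}$.

*Proof.* For even $n$, this is the 8-regular graph of Margulis, Gabber and Galil, whose second eigenvalue is at most $5\sqrt2$ [10, Theorem 8.2]. For odd $n$ it is the Cartesian product of that graph with an edge, so the spectral gap is still at least $8-5\sqrt2$. The edge expansion is at least half the gap [10], and the degree is at most 9. Thus $|\partial X|\ge|X|(8-5\sqrt2)/18\ge|X|/20$. The second claim follows from $(21/20)^{20}\ge2$. $\square$

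## 4 Balancing slack and invariance

The first two theorems locate the slack at which coin tosses can be treated as noise.

**Theorem 1 (Overfitting).** Let $S$ be an $L$-invariant sophistication with total prefix models and slack $s$. Then for all $n$ and all $x\in\mathbb B_n$,
$$S(x)\ge K(x)-O\big(L(n)\,(2^{s(n)}+\delta(x))\big).$$

**Theorem 2 (Existence).** For every tolerance $L$ there is an $L$-invariant set sophistication $S$ with slack $\log(n/L(n))+O(1)$ and the following properties.

(a) For every randomized algorithm there is a constant $C$ such that, on input $n$, the algorithm outputs an $x\in\mathbb B_n$ with $S(x)>C(L(n)+\log n)$ with probability at most $1/n$.

(b) $S(\Omega_n)\ge n-O(L(n))$.

The third locates the slack at which *all* incompressible strings can be treated as noise.

**Theorem 3 (Incompressible strings).** Let $L$ be a tolerance.

(a) There are strings $x_n\in\mathbb B_n$ with $\delta(x_n)=O(1)$ such that every $L$-invariant sophistication with total prefix models and slack $s$ satisfies
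$$S(x_n)\ge n-O\big(L(n)(s(2n)+1)+\log n\big).$$

(b) There is an $L$-invariant set sophistication with slack $O(n/L(n))$ such that $S(x)\le K(n)+O\big(L(n)(1+\delta(x))\big)$ for all $x\in\mathbb B_n$.

**Corollary 1 (Two thresholds).** Let $L=o(n)$ be a tolerance, and consider $L$-invariant sophistications with total prefix models. To have $S(x)\le n/2$ for at least half of the strings of each large length $n$, slack $\log(n/L(n))\pm O(1)$ is necessary and sufficient. To have it for all long strings whose deficiency is below a sufficiently large constant, slack $\Theta(n/L(n))$ is necessary and sufficient.

*Proof.* Any half of $\mathbb B_n$ contains a string of deficiency $O(1)$. For that string Theorem 1 gives $n=O(L(n)2^{s(n)})$. The other three bounds follow directly from Theorems 2 and 3. $\square$

The proof of Theorem 1 starts from the known fact that a string has few candidates [9], [18, Section VI]. We use it in the following form, proved in the appendix. A *code* is a pair $(p,x)$ with $x\in\mathbb B_n$, and its *length* is $|p|+\ell_p(x)$.

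**Lemma 3 (Counting).** There is a constant $c_1\in\mathbb N$ such that for all $n$:

(a) for every integer $j$, at most $2^{n+j+c_1}$ codes have length at most $\kappa_n+j$;

(b) for every $g\in\mathbb N$, at most $2^{n-g/2+c_1}$ halting programs have length at most $\kappa_n-g$.

Now fix an $L$-invariant sophistication $S$ with prefix models, not necessarily total, and slack $s$. Fix $n$, write $\kappa=\kappa_n$, and let $\mu_n$ be a median of $S$ on $\mathbb B_n$. Let $w=O(L(n))$ be a positive integer, computable from $n$, that bounds the change of $S$ along the edges of $G_n$. By Lemma 3(a), the number $r=s(n)+c_0+c_1+2$ has these properties:

- (R1) $r\ge\max\{1,s(n)\}$;
- (R2) at most $2^{n+r}$ codes have length at most $\kappa+c_0+s(n)$;
- (R3) at most $2^{n-2}$ codes have length at most $\kappa-r$.

Expansion alone shows that $S$ is close to $\mu_n$ on most strings. But $S$ is an arbitrary function, so this says nothing about any string that we construct. The next lemma removes this difficulty.

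**Lemma 4 (Effective concentration).** For every integer $D\ge1$ there is a set $Z\subseteq\mathbb B_n$ with $|Z|\le2^{n-D}$ such that
$$|S(x)-\mu_n|\le80w(2^r+D)\quad\text{for all }x\in\mathbb B_n\setminus Z.$$
A fixed algorithm enumerates $Z$ from $n^*$ and $O(r+\log D)$ bits of self-delimiting advice.

The proof borrows two ideas about expanders: deleting few vertices leaves one large component, as in [16], and the interior of a small enumerable set is a much smaller enumerable set, as in [7].

*Proof.* Put $h(x)=\lfloor S(x)/w\rfloor$ and $j_0=\lfloor\mu_n/w\rfloor$. Then $h$ changes by at most 1 along an edge. For each integer $j$, let $A_j$ be the set of $x\in\mathbb B_n$ that have a code $(p,x)$ of length at most $\kappa+c_0+s(n)$ with $\lfloor|p|/w\rfloor=j$. These sets are uniformly enumerable from $n^*$ and $s(n)$. We have $x\in A_{h(x)}$, and $\sum_j|A_j|\le2^{n+r}$ by (R2).

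Call $j$ *crowded* if $|A_j|>2^n/80$. The crowded indices can be enumerated, and there are fewer than $80\cdot2^r$ of them. The sets $\{h<j_0\}$ and $\{h>j_0\}$ each have size at most $2^{n-1}$, and their boundaries lie in $\{h=j_0\}$. By Lemma 2, $2^n\le41\,|\{h=j_0\}|$, so $j_0$ is crowded. We can therefore specify $j_0$ with $O(r)$ bits, by its position in the enumeration. Let $j_-<j_0<j_+$ be the nearest indices that are not crowded. Both are within $80\cdot2^r$ of $j_0$, so $O(r)$ further bits specify them.

Let $A=A_{j_+}$. Call a component of $G_n-A$ *small* if it has at most $2^{n-1}$ vertices, and let $\bar A$ be the union of $A$ and all small components. We establish three facts about $\bar A$.

First, $|\bar A|\le2^{n-1}$. If $X$ is a union of components with $|X|\le2^{n-1}$, then $\partial X\subseteq A$, so $|X|\le20|A|\le2^{n-2}$. Add the small components one at a time. Each step joins two sets of size at most $2^{n-2}$. The union has size at most $2^{n-1}$, and hence again at most $2^{n-2}$. Thus $|\bar A|\le2^{n-2}+|A|\le2^{n-1}$.

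Second, $\bar A$ is enumerable. When vertices are added to $A$, a vertex in a small component either enters $A$ or stays in a small component. So $\bar A$ only grows as $A$ is enumerated.

Third, $\bar A$ contains $\{h\ge j_+\}$. If $h(x)=j_+$, then $x\in A$. If $h(x)>j_+$ and $x\notin A$, then $h>j_+$ on the whole component of $x$, since a path cannot skip the value $j_+$. That component lies in $\{h>j_0\}$, so it is small.

Let $Z_+$ consist of the vertices whose ball of radius $20D$ lies in $\bar A$. It is enumerable, and $|Z_+|\le2^{n-1-D}$ by Lemma 2. It contains every $x$ with $h(x)\ge j_++20D$. Define $Z_-$ in the same way from $j_-$, and take $Z=Z_+\cup Z_-$. Outside $Z$ we have $|h(x)-j_0|<80\cdot2^r+20D$, which gives the stated bound. The advice consists of $s(n)$, $D$ and the descriptions of $j_\pm$. $\square$

An element of $Z$ is determined by $n^*$, the advice, and an index of $n-D$ bits. Its complexity is therefore at most $\kappa-D+O(r+\log D)$. Given $x$, take $D=C(r+\delta(x))$ for a large constant $C$. This bound is then less than $\kappa-\delta(x)\le K(x)$, so $x\notin Z$. We obtain, for *every* $x\in\mathbb B_n$,
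$$|S(x)-\mu_n|=O\big(w(2^r+\delta(x))\big).\tag{2}$$

### 4.1 Overfitting

It remains to find the median when the models are total. We use the marking construction of non-stochastic strings [15, 18], and make it avoid $Z$ as well.

*Proof of Theorem 1.* By (2), it suffices to show $\mu_n\ge\kappa-O(w2^r)$. Let $D=Cr$, for a large constant $C\ge2$. If $D>n$, then $\kappa=O(r)$ and there is nothing to prove. Otherwise take $Z$ from Lemma 4, and mark strings in $\mathbb B_n$ by running the following in parallel.

- Whenever a string is enumerated into $Z$, mark it. This is one step.
- For each halting program $p$ with $|p|\le\kappa-2D$, wait until $f_p(x,j)$ has halted for all $x\in\mathbb B_n$ and $j\le\kappa$. If this happens, mark in one step all $x$ with $|p|+\ell_p(x)\le\kappa-r$.

By (R3), at most $2^{n-D}+2^{n-2}<2^n$ strings are ever marked. Let $y$ be the first string that is never marked. By Lemma 3(b), the number of steps is at most $2^{n-D}+2^{n-D+c_1}$.

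Given $n^*$, $r$, the advice and the number of steps, we can run the process through its last step and find $y$. Hence, for large enough $C$,
$$K(y)\le\kappa-D+O(r+\log D)\le\kappa-2r.$$
The code selected for $y$ thus has length at most $K(y)+s(n)\le\kappa-r$. Its model is total, so if $|p_y|\le\kappa-2D$, then $y$ would have been marked. Therefore $S(y)>\kappa-2D$. Since $y\notin Z$,
$$\mu_n\ge S(y)-80w(2^r+D)\ge\kappa-O(w2^r).\qquad\square$$

This proof uses invariance only under the five permutations that define $G_n$. They preserve length and can be computed in linear time.

With other permutations, the result extends beyond coin tosses. For a computable function $t$, let $K^t(x)$ be the least length of a program $p$ that prints $x$ within $t(|p|)$ steps. We take $t$ large enough that $K^t$ is always finite. The difference $d(x)=K^t(x)-K(x)$ is a form of computational depth [3].

**Theorem 4 (Constant slack).** Let $S$ be an invariant sophistication with prefix models and constant slack, and fix $t$ as above.

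(a) If the models are total, then $|K(x)-S(x)|=O(1+d(x))$ for all $x$.

(b) Whether or not the models are total, all $x$ and $y$ satisfy
$$|S(x)-S(y)|=O\big(1+|K(x)-K(y)|+d(x)+d(y)\big).$$

*Proof.* Sort all strings by $K^t$, breaking ties in the usual order. Let $\pi_t$ map the $i$-th string of this list to the $i$-th string of $\mathbb B$. This is a computable permutation. If $|\pi_tx|=n$, then at least $2^n$ halting programs have length at most $K^t(x)$. Lemma 3(b) gives the right-hand inequality in
$$K(x)-O(1)\le\kappa_n\le K^t(x)+O(1),\tag{3}$$
and the left-hand one follows from $K(\pi_tx)=K(x)+O(1)$. In particular, $\delta(\pi_tx)\le d(x)+O(1)$. Part (a) follows by applying Theorem 1 to $\pi_tx$, since $S\le K+O(1)$.

For (b), equation (2) gives $|S(x)-\mu_n|=O(1+d(x))$. Likewise $|S(y)-\mu_m|=O(1+d(y))$, where $m=|\pi_ty|$. We have $|\kappa_n-\kappa_m|\ge|n-m|/2-O(1)$, so (3) bounds $|n-m|$ by the right-hand side of (b). Finally, consecutive medians differ by $O(1)$. To see this, take $z$ with $\delta(z)=O(1)$, note that $\delta(z0)=O(1)$, and apply (1) and (2). $\square$

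So admitting partial models does not help. On strings of bounded depth, $S$ is then determined up to a constant by $K$, and gives any such string the value of coin tosses of the same complexity. By symmetry of information, part (b) covers every invariant measure $S(x)=K(z_x)$ in which the "structural part" $z_x$ is any object with $K(z_x\mid x^*)=O(1)$.

The depth term in (a) cannot be dropped. Proposition 2 in the appendix gives an invariant set sophistication with constant slack for which $K-S$ is unbounded. It meets the letter of requirement 4, although by Theorem 1 it counts coin tosses entirely as structure.

### 4.2 Halting information

The connection between near-optimal models and the halting problem is well established [9, 18, 4], and is surveyed in [17, Section 4]. Bédard [5] studies how much advice is needed to compute halting information from a string. We combine the length of a prefix of $\Omega$ and the cost of that advice in one number. For an integer $\lambda\ge2$, let
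$$H_\lambda(x)=\max_{a\ge0}\big\{a-\lambda K(\Omega_a\mid x^*)\big\}.$$
Since $K(\Omega_a)\ge a-O(1)$, we have
$$a\le K(x)+K(\Omega_a\mid x^*)+O(1).\tag{4}$$
Thus $-O(1)\le H_\lambda(x)\le K(x)+O(1)$, and only $a\le2K(x)+O(1)$ can give a positive term. The function $H_\lambda$ is invariant, because $x^*$ and $(\pi x)^*$ can be computed from each other with $O(1)$ bits.

The next lemma says that every value between roughly $H_\lambda(x)$ and $K(x)$ is close to the size of a candidate model. The blocks in its proof, and their relation to $\Omega$, come from [9, 17]. Here we need to account precisely for their slack.

**Lemma 5.** Let $L$ be a tolerance, let $\lambda\ge2$, and let $T$ be any function with
$$\min\{K(x),\,H_\lambda(x)+6\lambda\log K(x)\}\le T(x)\le K(x).$$
There is a set sophistication $S$ with slack $\log(n/L(n))+O(1)$ such that $|S(x)-T(x)|=O(L(K(x)))$.

*Proof.* Run all programs in parallel. Let $\Lambda_k$ list the strings of complexity at most $k$ in order of discovery, and let $N_k\le2^k$ be its length. Then $\sum_kN_k2^{-k}\le2$. An *$i$-block* of $\Lambda_k$ is the sublist in positions $q2^i+1,\dots,(q+1)2^i$, for some $q\in\mathbb N$, provided all these positions are eventually filled.

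Compute from $k$ a positive integer $b=\Theta(k/L(k))$, and call the levels $i=\lfloor jk/b\rfloor$, $0\le j\le b$, *admissible*. Give each $i$-block of admissible level the weight $2^{i-k}/(b+1)$. The total weight, over all $k$, is at most 2. By the coding theorem, each such block $B$ satisfies
$$K(B)+i\le k+\log(b+1)+O(1).\tag{5}$$

Now let $k=K(x)$. We may assume $k$ is large, and use singletons for the finitely many other strings. Let $i_0$ be the highest level, admissible or not, at which $x$ lies in a block of $\Lambda_k$. Then fewer than $2^{i_0+1}$ entries follow $x$. We claim that
$$k-i_0\le H_\lambda(x)+(7+2\lambda)\log k+O(1).\tag{6}$$

Put $a=k-i_0-\lceil7\log k\rceil$. If $a\le0$, the claim is immediate. Otherwise let $\tau$ be the first stage at which the programs that have halted have total weight at least $0.\Omega_a$. Consider the first $2^{i_0+1}$ strings that are absent from $\Lambda_k$ at stage $\tau$. Each is determined by $\Omega_a$, $k$, $i_0$ and its index. Its complexity is therefore at most $a+i_0+6\log k+O(1)\le k$. All these strings enter $\Lambda_k$ after stage $\tau$, so $x$ cannot have entered before stage $\tau$.

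Thus, when $x$ enters, the first $a$ bits of the approximation to $\Omega$ are correct. So $x^*$ and $a$ determine $\Omega_a$, and $K(\Omega_a\mid x^*)\le2\log k+O(1)$. This proves (6).

Let $B_0\supset B_1\supset\dots\supset B_m=(x)$ be the blocks of admissible level that contain $x$. Consecutive admissible levels differ by $O(L(k))$. Hence $K(B_{j+1})\le K(B_j)+O(L(k))$, and (5) and (6) give
$$K(B_0)\le H_\lambda(x)+6\lambda\log k+O(L(k)).$$
Also $K(B_m)=k+O(1)$. If $T(x)=k$, select $B_m$. Otherwise select the first $B_j$ with $K(B_j)\ge T(x)$, or $B_m$ if there is none. In every case the selected list has complexity within $O(L(k))$ of $T(x)$.

Let $A_x$ consist of the entries of this list and one longer string that encodes the list. The set and the list have the same complexity up to $O(1)$, and $\log|A_x|$ exceeds the level by at most 1. By (5) the slack is $\log(k/L(k))+O(1)$. Since $k=O(n)$ for $n=|x|$, this is at most $\log(n/L(n))+O(1)$. $\square$

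*Proof of Theorem 2.* Apply Lemma 5 to the invariant function
$$T(x)=\min\{K(x),\,H_2(x)+12\log K(x)\}.\tag{7}$$
The resulting $S$ is $L$-invariant. Part (b) holds because $H_2(\Omega_n)\ge n-O(1)$.

Part (a) is a conservation argument in the style of Levin [13]. Let $P_n(x)$ be the probability that the algorithm outputs $x\in\mathbb B_n$ on input $n$. Applying the coding theorem to $z\mapsto\sum_n2^{-K(n)}\sum_xP_n(x)2^{-K(z\mid x)}$ at $z=\Omega_a$ gives
$$\sum_xP_n(x)\,2^{a-K(\Omega_a\mid x)}\le2^{K(n)+O(1)}.$$
Replacing the condition $x$ by $x^*$ costs a factor $n^{O(1)}$. Only $O(n)$ values of $a$ can give a positive term in $H_2(x)$. Hence $\sum_xP_n(x)2^{H_2(x)}\le n^{O(1)}$, and Markov's inequality proves (a). $\square$

Changing the universal machine changes (7) by only $O(1)$, since the $a$-bit prefixes of any two universal halting probabilities can be computed from each other with $O(1)$ bits [8, Chapter 9]. For $L=1$, this sophistication therefore meets all four requirements of the introduction.

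The appearance of $\Omega$ is unavoidable. If a string determines a prefix of $\Omega$, we can append a short checksum that no simple total model predicts.

**Lemma 6.** Let $S$ be an $L$-invariant sophistication with total prefix models and slack $s$. For all $x\in\mathbb B_n$ and all $a$,
$$S(x)\ge a-O\Big(L(n)\big(K(\Omega_a\mid x^*)+s(2n)+1\big)+\log n\Big),$$
with a constant independent of $a$.

*Proof.* Put $\gamma=K(\Omega_a\mid x^*)$ and $m=C(\gamma+s(2n)+1)$, for a large constant $C$. If $m>n$, then $a=O(m)$ by (4), and the bound is trivial. So assume $m\le n$. Let $J$ be a fixed multiple of $n$ that bounds $K(y)+n$ for all $y$ of length at most $2n$.

Put $a'=a-\lceil c\log n\rceil$, for a constant $c$. Call a halting program $p$ *responsive* if $|p|\le a'$ and $f_p(y,j)$ halts for all $y\in\mathbb B_{n+m}$ and $j\le J$. For a string $p$ of length at most $a'$, being responsive is equivalent to the halting of a program of length $|p|+O(\log n)$. This length is at most $a$ if $c$ is large enough. So $\Omega_a$, $n$ and $m$ determine the list of responsive programs.

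For $z\in\mathbb B_m$, let $q(z)$ be the sum of $2^{-|p|-j}$ over responsive $p$ and $j\le J$ with $f_p(xz,j)=1$. Let $Q(x,m)$ be the corresponding sum over all $z\in\mathbb B_m$, all halting $p$ and all $j$. Then $Q$ is lower semicomputable, and $\sum_xQ(x,m)\le1$ for each $m$. The coding theorem, applied to $x\mapsto\sum_m2^{-K(m)}Q(x,m)$, gives $Q(x,m)\le2^{-K(x)+K(m)+O(1)}$.

Let $z$ be the first minimizer of $q$, and put $y=xz$. We can compute $y$ from $x$, $\Omega_a$ and $m$. Hence
$$q(z)\le2^{-K(x)-m+K(m)+O(1)},\qquad K(y)\le K(x)+\gamma+K(m)+O(1),$$
with constants independent of $C$.

Suppose $S(y)\le a'$. The model $p_y$ is total, so it is responsive, and $\ell_{p_y}(y)\le J$. Therefore $q(z)\ge2^{-K(y)-s(2n)}$. It follows that $m\le\gamma+s(2n)+2K(m)+O(1)$, which is false for large $C$. Thus $S(y)>a'$. Applying (1) $m$ times gives $S(x)\ge a'-O(mL(n))$. $\square$

Together, the two lemmas determine which invariant functions are sophistications.

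**Theorem 5 (Classification).** For an invariant function $F$, the following are equivalent, where $n=|x|$.

(i) $F(x)$ is within $O(\log n)$ of an invariant sophistication with total prefix models and slack $O(\log n)$.

(ii) For some $\lambda\ge2$ and all $x$, $\;H_\lambda(x)-O(\log n)\le F(x)\le K(x)+O(\log n)$.

(iii) $F(x)$ is within $O(\log n)$ of an invariant set sophistication with slack $\log n+O(1)$.

*Proof.* Assume (i), with sophistication $S$. Lemma 6 gives a $\lambda\ge2$ such that $S(x)\ge a-\lambda K(\Omega_a\mid x^*)-O(\log n)$ for all $a$. Maximizing over $a$ gives the lower bound in (ii). The upper bound follows from the slack.

Assume (ii). The function $T=\min\{K,\max\{F,\,H_\lambda+6\lambda\log K\}\}$ is invariant and within $O(\log n)$ of $F$. Lemma 5, with $L=1$, gives (iii). Finally, (iii) implies (i). $\square$

### 4.3 Incompressible strings

Lemma 6 applies even when $x$ is incompressible, and this is the source of the second threshold.

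*Proof of Theorem 3(a).* Let $x_n$ be the first $n$ bits of the halting probability of $U$ with condition $n^*$. From $x_n$ and $n^*$ we can find all programs of length at most $n$ that halt with this condition. We can then compute a string $z$ with $K(z\mid n^*)>n$. So $K(x_n\mid n^*)\ge n-O(1)$, and symmetry of information gives $K(x_n)=\kappa_n+O(1)$. In particular, $\delta(x_n)=O(1)$, and $x_n^*$ determines $n^*$ with $O(1)$ bits.

The same information decides the halting of all unconditional programs of length at most $n-O(1)$. For each $z\in\mathbb B_a$ there is a program of length $a+O(\log a)$ that halts exactly when $\Omega>0.z$. Hence $K(\Omega_a\mid x_n^*)=O(1)$ for some $a=n-O(\log n)$ computable from $n$. Now apply Lemma 6. $\square$

For the matching construction we take the coarse sophistication of Antunes and Fortnow [2], and give its penalty term the weight $L$.

*Proof of Theorem 3(b).* Write $k=K(x)$. For a finite set $A\ni x$, put $\Delta(x,A)=\max\{0,K(A)+\log|A|-k\}$, and define
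$$T(x)=\min_{A\ni x}\big\{K(A)+L(k)\Delta(x,A)\big\}.$$
The set $\mathbb B_n$ gives $T(x)\le K(n)+O(L(k)(1+\delta(x)))$. The singleton gives $T(x)\le k+O(L(k))=O(k)$, so a minimizer $A$ has $\Delta(x,A)=O(k/L(k))$.

Replacing $(x,A)$ by $(\pi x,\pi A)$ changes $K(A)$, $\Delta$ and $k$ by $O(1)$, and changes $L(k)$ by $O(L(k)/k)$. Hence $T(\pi x)\le T(x)+O(L(k))$. The same holds for $\pi^{-1}$, so $T$ is $L$-invariant.

It remains to find a candidate of complexity close to $T(x)$. Split the minimizer $A$, in the usual order, into two parts as equal as possible, keep the part containing $x$, and repeat. After $u=\lceil\log|A|\rceil=O(k)$ splits we reach $\{x\}$. Put $b=\lceil k/L(k)\rceil$, and let $A_j$ be the set after $\lfloor ju/b\rfloor$ splits, for $0\le j\le b$. It is determined by $A$, $j$, $b$ and one bit per split, so
$$K(A_j)+\log|A_j|\le K(A)+u+O(\log(b+1))\le k+O(k/L(k)).$$
Moreover, $K(A_{j+1})\le K(A_j)+O(L(k))$, and $K(A_0)\le T(x)\le K(A_b)+O(L(k))$. Select the first $A_j$ with $K(A_j)\ge T(x)$, or $A_b$ if there is none. Its complexity is within $O(L(k))$ of $T(x)$. Since $k=O(n)$, all the claims follow. $\square$

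### 4.4 Underfitting

Bloem et al. show that several particular definitions are small on shallow data, however elaborate its source [6, Theorems 3–5]. The measure (7) shares this weakness, by Theorem 2(a). So does every invariant function that is logarithmic on coin tosses, whether or not it comes from two-part codes.

**Proposition 1.** Let $F$ be invariant, with $F(x)\le O(\log n)$ on at least half of each $\mathbb B_n$. Let $P_n$ be a computable sequence of probability distributions on $\mathbb B_n$. Then $F(x)\le O(\log n)$ with $P_n$-probability at least $1-1/n$.

*Proof.* Encode $x$ by its length $n$, followed by a Shannon–Fano codeword for the average of $P_n$ and the uniform distribution. This code has a decidable domain. So for some computable $t$,
$$K^t(x)\le\min\{n,-\log P_n(x)\}+O(\log n).$$
Let $m=|\pi_tx|$. By (3), $m=O(n)$ and $P_n(x)\le n^{O(1)}2^{-m}$.

By Lemma 2, at most $2^{m-D}$ vertices of $G_m$ are further than $20D$ from the strings on which the hypothesis holds. Summing over $m$, the probability that $\pi_tx$ is such a vertex is at most $n^{O(1)}2^{-D}$. This is at most $1/n$ for some $D=O(\log n)$. In all other cases $F(x)\le F(\pi_tx)+O(1)\le O(\log n+D)$. $\square$

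For example, $P_n$ may first draw a random automaton with $\lfloor\sqrt n\rfloor$ states, and then sample $n$ bits from it. No such $F$ reflects the size of the automaton.

### 4.5 Other variants

Vitányi [19] uses total functions as models, and does not charge for delimiting their input. This is the variant $S^{\mathcal T,\mathcal K,\psi,c}$, whose invariance is left open in [6]. In our terms it has total plain models and constant slack.

**Corollary 2.** Let $S$ be an $L$-invariant sophistication with total plain models and slack $s$. Then for all $x\in\mathbb B_n$,
$$S(x)\ge K(x)-O\big(L(n)\,(2^{s(n)+K(n)}+\delta(x))\big).$$

*Proof.* Enforce the plain condition on all programs, in place of the prefix condition. At most $\sum_p2^{m-|p|+1}\le2^{m+1}$ codes then have length at most $m$. So $r=s(n)+c_0+K(n)+3$ satisfies (R1)–(R3). The proofs of Lemma 4, equation (2) and Theorem 1 use the prefix condition only through these properties. $\square$

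For $n=2^{2^j}$ we have $2^{K(n)}=O((\log\log n)^2)$. At these lengths, every invariant choice among Vitányi's candidates counts all but $O((\log\log n)^2)$ bits of typical coin tosses as structure.

Two variants lie outside the scope of Theorem 1 and Corollary 2. If the model is not delimited either, as in [2, 1], then delimiting it may add $\log n$ bits of slack, and the bounds say nothing. Definitions based on randomness deficiency, such as the naive sophistication discussed in [6], need not select a near-optimal two-part code at all.

## 5 Discussion and conclusion

Bloem et al. gave two reasons to doubt that sophistication can be objective. One was that a small perturbation may push a candidate past the cut-off, so that the selected model jumps in size. For total prefix models we now know when such jumps can be avoided. If the slack is $\log n-\omega(1)$, no rule avoids them under all recodings, except by treating nearly all of a typical random string as structure. With slack $\log n+O(1)$ there is room for candidates of all intermediate sizes, and the selection can move gradually between them. Their four requirements can then be met by a measure that treats typical coin tosses as noise.

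Their other reason was that one sample cannot distinguish a specific source from a general source that imitates it. This objection holds at every slack. By Proposition 1, an invariant measure that is logarithmic on coin tosses is logarithmic, with high probability, on every fixed computable source. By Theorem 5, what invariant sophistications with total prefix models and logarithmic slack are forced to detect is information about $\Omega$.

An objective separation of structure from noise therefore exists, at a cost of $\log n$ bits. A measure that credits the structure in ordinary data, while ignoring coin tosses, must give up invariance under some computable recodings.

## A Appendix

*Proof of Lemma 3.* (a) The function $q(n)=\sum_p\sum_{x\in\mathbb B_n}2^{-|p|-\ell_p(x)}$ is lower semicomputable and has sum at most 1. So $q(n)=O(2^{-K(n)})$. Each code that we count contributes at least $2^{-n-K(n)-j}$ to $q(n)$.

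(b) Let $N(j)$ be the number of halting programs of length at most $j$. Since $\sum_jN(j)2^{-j}\le2$, the coding theorem gives $N(j)\le2^{j-K(j)+O(1)}$. Take $j=\kappa_n-g$, which we may assume is nonnegative, and put $u=K(n)-K(j)$. Then $N(j)\le2^{n-g+u+O(1)}$.

From $j^*$, $g$ and $u$ we can compute $n=j+g-K(j)-u$. Therefore
$$u\le2\log(g+1)+2\log(|u|+1)+O(1),$$
which implies $u\le g/2+O(1)$. $\square$

**Proposition 2.** There is an invariant set sophistication with constant slack for which $K-S$ is unbounded.

*Proof.* Effectively list pairs $(\Pi_e,g_e)$, $e\ge1$, where $\Pi_e$ is a finite list of indices of partial computable functions and $g_e\in\mathbb N$. Let every pair occur infinitely often. A *ball* for $e$ consists of the strings obtained from some centre by at most $g_e$ applications of functions in $\Pi_e$, provided all these computations halt. It has at most $b_e=(|\Pi_e|+1)^{g_e}$ elements. The *level* of an element is $g_e$ minus the least number of applications needed to reach it. Compute positive integers $M_e$ with
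$$M_e>\sum_{e'<e}M_{e'}b_{e'}+2^{g_e+1}\big(2\log(M_eb_e)+e+1\big).\tag{8}$$

A *token* is a pair $(y,k)$ with $K(y)\le k$, and its weight is $2^{-k}$. The tokens can be enumerated, and their total weight is at most 2. Alongside this enumeration, run one process for each $e$.

Process $e$ searches for $2^eM_e$ disjoint balls. If it finds them, it divides them into $2^e$ groups of $M_e$ balls. It then *claims* the strings of a group whose tokens enumerated so far have total weight at most $2^{1-e}$, and receives copies of those tokens. Each newly enumerated token goes to the least process that has claimed its string by then, if there is one. The total weight received by all processes is at most 4.

Whenever a process holds $2^i$ unused tokens with the same $k$ whose strings have level $i$, it uses them to form a *bundle*, the set of these $2^i$ strings. By the coding theorem, this bundle has complexity at most $k-i+O(1)$, with a constant independent of $e$.

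Suppose $\Pi_e$ consists of permutations and is closed under inverses. The balls are then metric balls in an infinite graph of bounded degree, so the search succeeds. The claimed set can be computed from $e$. For large $e$, its elements thus satisfy $K(y)\le2\log(M_eb_e)+e$.

Call a claimed string $y$ *served* if process $e$ uses the token $(y,K(y))$ in a bundle. If $y$ is not served, then either a smaller process also claims it, or this token stays unused at $e$. For each $k$, fewer than $2^{g_e+1}$ tokens stay unused. By (8), fewer than $M_e$ claimed strings are not served, so some ball is served entirely.

List all computable permutations, noneffectively. For each $g$, take the first $g$ of them with their inverses, and fix an entirely served ball of radius $g$ for this list. Let $N_g(y)$ be the level of $y$ inside that ball, and 0 outside it. Put $N=\sup_gN_g$. A served string $y$ has level at most $K(y)+O(1)$, so the supremum is attained.

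Select for $y$ a bundle that witnesses $N(y)$, or $\{y\}$ if $N(y)=0$. This selection has constant slack. Since also $K(y)\le K(A_y)+\log|A_y|+O(1)$, we have $S=K-N+O(1)$.

The function $N$ is unbounded. The $j$-th permutation changes $N_g$ by at most 1 if $g\ge j$, and by at most $g<j$ otherwise. It therefore changes $N$ by at most $j$, so $S$ is invariant. $\square$
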